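# Exact 1D Partitioning with a Near-Linear Number of Binary Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact chains-on-chains partitioning of $N$ tasks over $K$ processors is studied when the prefix sums of the task weights are given. We present a deterministic algorithm that finds an optimal partition with $O(K\lg^5K)$ binary searches and unit-cost arithmetic operations, hence in $O(K\lg^5K\lg N)$ time. The bound on the number of searches depends neither on $N$ nor on the weights. Weights and processor speeds may be arbitrary positive reals, with the processor order fixed. We also prove that, for fixed $\delta>0$, large $K$ and $N\ge K^{1+\delta}$, every deterministic algorithm must read $\Omega(K\lg K\lg N)$ prefix sums, even for identical processors and integer weights. In this range the deterministic complexity is therefore determined up to a factor $O(\lg^4K)$. If moreover the processors are identical, $N$ is polynomial in $K$, and the weights are integers polynomial in $N$, the complexity is $\Theta(K\lg^2N)$ and bisection is optimal.

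**Key Words:** one-dimensional partitioning; optimal load balancing; chains-on-chains partitioning; parametric search; sublinear algorithms; lower bounds.

## 1 Introduction

The *chains-on-chains partitioning* (CCP) problem asks for a division of a chain of $N$ weighted tasks into $K$ consecutive parts that minimizes the largest load, called the *bottleneck value*. Bokhari [3] gave the first polynomial algorithm, and Frederickson [4, 5] reached $O(N)$ time.

Linear time is not the end of the matter, because the prefix sums of the weights are often available for free. The row pointers of a compressed sparse matrix are an example. A candidate bottleneck value can then be tested by a *probe* consisting of $K$ binary searches. The question is how much more it costs to find the optimum.

Pınar and Aykanat [11] approached this question by restricting the search space. Their main theorem [11, Theorem 8] confines every separator of some optimal partition to a range of weight $O(Kw_{max})$, where $w_{max}$ is the largest task weight. Such a range can contain almost all tasks, so their running-time bounds need assumptions on the weights. Without assumptions, Nicol's algorithm [10] makes $O(K^2\lg N)$ binary searches.

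In this work, we remove the dependence on the weights and on $N$ from the number of searches, and make that number nearly linear in $K$. Theorem 6 shows that $O(K\lg^5K)$ searches suffice, also for processors of different speeds in a fixed order. To our knowledge, no published running time for arbitrary weights is even polynomial in $K$ while linear in $\lg N$.

We also show that an overhead over a single probe is unavoidable. By Theorem 9, deterministic algorithms must read $\Omega(K\lg K\lg N)$ prefix sums when $N\ge K^{1+\delta}$ and $K$ is large. This settles the deterministic complexity up to a polylogarithmic factor in $K$. It also proves the bisection algorithms of [7, 11] optimal in the polynomial regime stated in Corollary 10.

Section 2 fixes the notation, and Section 3 reviews earlier work. The algorithm is developed in Section 4, and the lower bound is proved in Section 5.

## 2 Preliminaries

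The tasks have positive weights $w_1,\dots,w_N$, with prefix sums $\mathcal W[0]=0,\dots,\mathcal W[N]=W_{tot}$. The $K\ge2$ processors have positive speeds $e_1,\dots,e_K$. Let $E_k=e_1+\dots+e_k$ and $E_0=0$. A partition is a sequence of separators $0=s_0\le s_1\le\dots\le s_K=N$, and its cost is
$$\max_{1\le k\le K}\ (\mathcal W[s_k]-\mathcal W[s_{k-1}])/e_k .$$
The minimum cost is $B_{opt}>0$. A value $B$ is *feasible* if $B\ge B_{opt}$. The processors are *identical* if all $e_k=1$.

We refer to the separator number $k$ as a *column*. For $k<K$, let $Y_k$ be the set of prefix sums, and let $Y_K=\{-1,W_{tot}\}$, where $-1$ will record failure. Write $\mathrm{pred}_k(y)$ for the largest element of $Y_k$ that is at most $y$. Write $\mathrm{succ}_k(y)$ for the smallest element that is at least $y$, or $\infty$ if there is none. Each is found by one binary search in $O(\lg N)$ time. An *operation* is one such search or one arithmetic step or comparison on reals.

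For $B\ge0$, the greedy probe computes
$$F_B(0)=0,\qquad F_B(k)=\mathrm{pred}_k\big(F_B(k-1)+e_kB\big).$$
By induction, $F_B(k)\ge\mathcal W[s_k]$ for every partition of cost at most $B$. Hence $B$ is feasible if and only if $F_B(K)=W_{tot}$. The definition also gives $F_B(k)\ge0$ for $k<K$, and

- **(F1)** $F_B(k)$ is nondecreasing in $B$;
- **(F2)** $F_B(k)-E_kB$ is nonincreasing in $k$.

## 3 Previous Work on the CCP Problem

Table 1 lists the main bounds, with $w_{avg}=W_{tot}/N$. The earlier entries are stated for identical processors. Different speeds are treated in [11, 12], and general monotone costs in [2].

**Table 1:** Running times when the prefix sums are given.

| Algorithm | Time | Assumptions |
|---|---|---|
| Frederickson [4, 5] | $O(N)$ | none |
| Han, Narahari and Choi [6] | $O(N+K^{1+\varepsilon})$ | fixed $\varepsilon>0$ |
| Nicol [10] | $O(K^2\lg N\lg(N/K))$ | none |
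| Bisection [7, 11] | $O(K\lg N\lg W_{tot})$ | integer weights |
| Exact bisection [11] | $O(K\lg N\lg(Kw_{max}/w_{avg}))$ expected | models for the weights and for how probes split the candidates |
| Theorem 6 | $O(K\lg^5K\lg N)$ | none; any speeds |

The new bound is a worst-case guarantee. It does not supersede Frederickson's algorithm when $K$ is close to $N$, or bisection when the weights are small integers.

The closest result with a single factor $\lg N$ concerns the related $K$-center problem on a sorted array. Abrahamsen et al. [1] solve it in $O(\min\{K^2\lg^2N,\,3^K\lg N\})$ time.

We build on several known ideas:

- Running a procedure on an unknown parameter, and resolving its comparisons by probes, is Megiddo's parametric search [9].
- Fixing separators from left to right is due to Nicol [10], and recursion on groups of processors appears in [6].
- Examining the input points next to an ideal, evenly spaced cut underlies the $3^K$ bound of [1].
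- Optimistic execution with rollback is standard [8], and hierarchical checking with rewinding was used by Schulman [13].

## 4 Proposed CCP Algorithm

Suppose we want the probe to reach position $y$ in column $c$. We round $y$ up to a prefix sum and ask whether the result could be reached if tasks were divisible. If so, we obtain a sufficient requirement for column $c-1$. If not, the probe cannot pass the task that straddles $y$, and this may pin separator $c$ exactly. Either way one column is handled, however many tasks lie nearby.

There are two obstacles. Pinning a separator can invalidate the work done further right, and each question costs a full probe. Sections 4.2 and 4.3 deal with them in turn.

### 4.1 Restricting the Search Space

Our procedures work on four *registers* $(LB,UB,a,x)$. The nonempty interval $[LB,UB)$ is the *range*. A statement about $B$ is *certain* if it is true for every $B$ in the range. Ranges only shrink, so a certain statement stays certain. The pair $(a,x)$ is the *anchor*. We maintain that $a\le K-1$, that $a$ never decreases, and that $F_B(a)=x$ is certain.

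Each set of registers has an *owner*, and the range is changed only by ASK$(v)$. This function returns *yes* if $v\le LB$ and *no* if $v\ge UB$. Otherwise it passes the *question* $v$ to the owner and returns the owner's answer, setting $LB\leftarrow v$ on *yes* and $UB\leftarrow v$ on *no*. The intended meaning of *yes* is $v<B_{opt}$, but Lemmas 1–5 hold for arbitrary answers.

A *target* is a pair $(c,y)$ of a column and a real number. It *holds at depth* $h\le c$ if
$$F_B(h)+(E_c-E_h)B\ \ge\ y$$
is certain. By (F1), it suffices to verify this for $B=LB$. By (F2), the target then holds at every smaller depth. Holding at depth $c$ means that $F_B(c)\ge y$ is certain.

Let $J=\lceil\lg K\rceil$, $\sigma=\max\{2,\lceil\lg J\rceil\}$ and $\lambda=2^\sigma$, so that $J\le\lambda=O(J)$. The *horizon* of level $\ell\ge0$ is
$$H_\ell(a)=\begin{cases}a,&\ell<\sigma,\\ \min\{K-1,\ \text{the least multiple of }2^{\ell-\sigma}\text{ exceeding }a\},&\ell\ge\sigma.\end{cases}$$
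The following properties are immediate from the nesting of dyadic intervals.

- **(H1)** $H_\ell(a)$ is nondecreasing in $\ell$ and in $a$, and $0\le H_\ell(a)-a\le2^{\ell-\sigma}$.
- **(H2)** A move of the anchor that changes $H_\ell$ also changes all lower horizons.
- **(H3)** As $a$ runs from $0$ to $K-1$, $H_\ell(a)$ changes at most $K\lambda/2^\ell$ times.

### 4.2 Pulling a Target Toward the Anchor

The central procedure is PULL$(\ell,r,c,y,d)$. It has a *level* $\ell$ and a *rank* $r\ge\ell$, and the rank affects only scheduling. Let $H=H_\ell(a)$ at entry. The **precondition** is that $H\le d\le c\le d+2^\ell$ and that $(c,y)$ holds at depth $H$.

The call may shrink the range and move the anchor. Its **specification** is as follows. If $H_\ell(a)$ has changed, it returns MOVED. Otherwise it returns a pair $(y',cap)$, where $cap$ is NIL or a pair $(k,z)$ with $d<k\le c$, such that:

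- **(S1)** $(d,y')$ holds at depth $H$.
- **(S2)** Every $B$ in the range with $F_B(d)\ge y'$ satisfies $F_B(c)\ge y$ if $cap=\text{NIL}$, and satisfies $F_B(k)=z$ if $cap=(k,z)$.

When $d=H$, (S1) makes the conclusion of (S2) certain. So either the target is reached or $(k,z)$ is a new anchor.

```
PULL(ℓ, r, c, y, d), when c = d or ℓ = 0
  if c = d then return (y, NIL);
  z ← succ_c(y);
  if ASK((z − x)/(E_c − E_a)) = yes then
    return (z − e_c·LB, NIL);
  z ← pred_c(y);
  return (z − e_c·LB, (c, z));
```
**Figure 1:** The base cases.

LEMMA 1. *The base cases in Fig. 1 meet the specification.*

PROOF. The case $c=d$ is immediate. Otherwise $d=c-1$ and $H=a$.

After *yes*, we have $x+(E_c-E_a)LB\ge z$ and $z\ge y$.

After *no*, (F2) gives $F_B(c)\le x+(E_c-E_a)B<\mathrm{succ}_c(y)$ throughout the range. Since $F_B(c)\in Y_c$, this means $F_B(c)<y$. Thus $z=\mathrm{pred}_c(y)$ exists and $F_B(c)\le z$ is certain. The precondition gives $x+(E_c-E_a)LB\ge y\ge z$.

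In both cases $x+(E_d-E_a)LB\ge z-e_cLB=y'$, which is (S1). If $F_B(d)\ge y'$, then $F_B(d)+e_cB\ge z$, so $F_B(c)\ge z$. This gives (S2) in both cases. □

For $\ell\ge1$, procedure SPLIT in Fig. 2 pulls the target in two halves. The result holds only at depth $H_{\ell-1}(a)$, so SPLIT then tests it at depth $H$, using a call of much lower level. An iteration of the outer loop is an *attempt*, and an iteration of the inner loop is a *test*. All calls made by SPLIT use its registers and have rank $\ell-1$.

```
SPLIT(ℓ, c, y, d)
  H ← H_ℓ(a);  f ← max{d, c − 2^(ℓ−1)};
  while H_ℓ(a) = H do
    H' ← H_(ℓ−1)(a);
    (y1, cap1) ← PULL(ℓ−1, ℓ−1, c, y, f);    on MOVED, end this attempt;
    (y2, cap2) ← PULL(ℓ−1, ℓ−1, f, y1, d);   on MOVED, end this attempt;
    if cap2 ≠ NIL then cap ← cap2 else cap ← cap1;
    if ℓ < σ then return (y2, cap);
    u ← y2 − (E_d − E_H)·LB;
    while H_(ℓ−1)(a) = H' do
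      res ← PULL(ℓ−σ, ℓ−1, H, u, H_(ℓ−σ)(a));
      if res = (·, NIL) then return (y2, cap);
      if res = (·, (k, z)) then (a, x) ← (k, z);
  return MOVED;
```
**Figure 2:** The recursive step.

LEMMA 2. *If PULL meets its specification at all levels below $\ell$, then SPLIT meets the specification of level $\ell$. Every attempt but the last changes $H_{\ell-1}$, and every test but the last changes $H_{\ell-\sigma}$.*

PROOF. In an attempt we have $H'\le H\le d$. The first call is legal because $(c,y)$ holds at depth $H$, and hence at depth $H'$. The second is legal by (S1) for the first. If neither returns MOVED, then $(d,y_2)$ holds at depth $H'$. Chaining the two instances of (S2) gives (S2) for $(y_2,cap)$. For $\ell<\sigma$ we have $H'=H$, so (S1) holds too.

Let $\ell\ge\sigma$. When $u$ is computed,
$$F_{LB}(H')+(E_H-E_{H'})LB\ \ge\ y_2-(E_d-E_H)LB=u,$$
so $(H,u)$ holds at depth $H'$. At the start of a test, $H_\ell(a)=H$ by (H2). By (H1), $H_{\ell-\sigma}(a)\le H'\le H\le a+2^{\ell-\sigma}$. The call in the test is therefore legal. Its destination is its own horizon, so the conclusion of its (S2) is certain.

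If that call returns a NIL cap, then $F_B(H)\ge u$ is certain. Since $LB$ never decreases, $(d,y_2)$ holds at depth $H$, which is (S1). If it returns a cap $(k,z)$, then $(k,z)$ is a valid anchor with $H_{\ell-\sigma}(a)<k\le H\le K-1$, and moving there changes $H_{\ell-\sigma}$. If it returns MOVED, then $H_{\ell-\sigma}$ has changed already.

An attempt ends without returning only when $H_{\ell-1}$ has changed, so both loops terminate. By (H2), SPLIT returns a pair only when $H_\ell$ is unchanged. It returns MOVED only when $H_\ell$ has changed. □

### 4.3 Answering Questions Speculatively

For $\ell\ge1$ and $c>d$, PULL runs SPLIT on a private copy of the registers, which PULL owns. It guesses the answers to the questions that arise, and verifies the guesses in batches. The guesses are chosen so that each failed verification advances a binary search over the columns $d,\dots,c$.

Let $LB_0$ be the value of $LB$ at entry. For $d\le k\le c$, define the line
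$$\gamma_k=y-(E_c-E_k)LB_0 .$$
Define also a relaxed probe, which ignores task boundaries between columns $H$ and $d$:
$$R_B(d)=F_B(H)+(E_d-E_H)B,\qquad R_B(k)=\mathrm{pred}_k\big(R_B(k-1)+e_kB\big)\quad(d<k\le c).$$
The value $R_B(k)$ is nondecreasing in $B$, and $R_B(k)\ge F_B(k)$ by (F2). For $B$ in the range, it can be computed from the entry anchor in $O((H-a)+(c-d))=O(2^\ell)$ operations.

An iteration of the loop in Fig. 3, including any return that follows it, is a *round*. A base-case call counts as one round. A call can be suspended between rounds, and the state of SPLIT includes its private registers and its suspended call.

```
PULL(ℓ, r, c, y, d), when ℓ ≥ 1 and c > d
  H ← H_ℓ(a);  k1 ← d;  k2 ← c + 1;
  checkpoint ← initial state of SPLIT(ℓ, c, y, d) on a copy of the registers;
  repeat
    k ← ⌊(k1 + k2)/2⌋;
    run a copy of the checkpoint until SPLIT returns, or until the calls
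      made directly by SPLIT have completed 2^(r−ℓ+1) further rounds;
      answer a question v with yes iff v ≤ LB or (v < UB and R_v(k) < γ_k);
    let (LB', UB', a', x') be the private registers reached;
    if ASK(LB') = no then k2 ← k;                       // the round fails
    elseif ASK(UB') = yes then k1 ← k;                  // the round fails
    else                                                // the round commits
      checkpoint ← the state reached;  (a, x) ← (a', x');
      if SPLIT has returned then return its result;
  until k2 = k1 + 1;
  if H_ℓ(a) ≠ H then return MOVED;
  if k2 = c + 1 then return (R_LB(d), NIL);
  return (R_LB(d), (k2, R_LB(k2)));
```
**Figure 3:** Speculative execution of SPLIT. Unprimed registers are those of the caller.

LEMMA 3. *PULL meets its specification at every level. In a call of level $\ell$, at most $\ell+1$ rounds fail.*

PROOF. We use induction on $\ell$, starting from Lemma 1. The following invariants hold between rounds.

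- **(I1)** The range is contained in the range of the checkpoint, and the two anchors agree.
- **(I2)** $R_B(k_1)\ge\gamma_{k_1}$ is certain. If $k_2\le c$, then $R_B(k_2)<\gamma_{k_2}$ is certain.

Initially (I1) is clear, and (I2) follows from the precondition at $B=LB_0$.

Suppose that ASK$(LB')$ returns *no*. Then $LB'>LB$, so by (I1) the value $LB'$ was answered *yes* in this round. By the guessing rule, $R_{LB'}(k)<\gamma_k$. After the ASK we have $UB\le LB'$, so $R_B(k)<\gamma_k$ is certain.

Suppose instead that ASK$(UB')$ returns *yes*. Then $UB'<UB$, so by (I1) the value $UB'$ was answered *no* in this round. By the guessing rule, $R_{UB'}(k)\ge\gamma_k$. After the ASK we have $LB\ge UB'$, so $R_B(k)\ge\gamma_k$ is certain.

In both cases the checkpoint is unchanged and the invariants persist. Each failure is a step of binary search on $[d,c+1]$, so there are at most $\lceil\lg(2^\ell+1)\rceil=\ell+1$ failures.

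In the remaining case $[LB,UB)\subseteq[LB',UB')$. Whatever is certain for the private registers is then certain for those of the caller. So the new anchor is valid, the invariants persist, and a result of SPLIT is valid by Lemma 2. The committed rounds form one run of SPLIT, so there are finitely many.

Finally, suppose that the loop ends with $k_2=k_1+1$ and that $H_\ell$ is unchanged. For $y'=R_{LB}(d)$, (S1) holds by the definition of $R$. Let $B$ be in the range with $F_B(d)\ge y'$. Induction on $k$ gives $F_B(k)\ge R_{LB}(k)$ for $d\le k\le c$.

If $k_2=c+1$, then (I2) yields $F_B(c)\ge\gamma_c=y$. Otherwise put $k=k_2$. By (I2),
$$R_{LB}(k-1)+e_kLB\ \ge\ \gamma_{k-1}+e_kLB_0=\gamma_k .$$
So $R_{LB}(k)$ is at least every element of $Y_k$ below $\gamma_k$. Since $F_B(k)\le R_B(k)<\gamma_k$, the value $F_B(k)$ is such an element. Hence $F_B(k)=R_{LB}(k)$, which proves (S2). □

### 4.4 Complexity Analysis

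LEMMA 4. *A round of a call of rank $r$ passes at most two questions to the owner of its registers. Apart from the owner's work in answering them, it takes at most $C(r+1)2^r$ operations, for an absolute constant $C$.*

PROOF. The first claim is visible in Figs. 1 and 3. For the second, use induction on the level. The base cases take constant time.

A suspended call of level $\ell$ stores $O(1)$ words and a checkpoint. The checkpoint stores $O(1)$ words and at most one suspended call of lower level. Copying a state therefore costs $O(\ell+1)$.

A round of level $\ell\ge1$ contains at most $2^{r-\ell+1}$ rounds of rank $\ell-1$. Each costs at most $C\ell2^{\ell-1}$, plus $O(2^\ell)$ for two guesses and the intervening steps of SPLIT. All other work in the round costs $O(2^\ell)$. The total is at most $C\ell2^r+C'2^r$, where $C'$ is independent of $C$. Take $C\ge C'$. □

It remains to count rounds. Put $A_0=0$, and for $\ell\ge1$ put
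$$X_\ell=2A_{\ell-1}+(\ell+1)2^{\ell},\qquad Z_\ell=A_{\ell-\sigma}+(\ell+1)2^{\ell-1},\qquad A_\ell=X_\ell+Z_\ell ,$$
except that $Z_\ell=0$ when $\ell<\sigma$. These will be the prices of an attempt and of a test. Let $\Delta_i(a_0,a_1)$ count the integers $a\in(a_0,a_1]$ with $H_i(a)\ne H_i(a-1)$, and define
$$\Phi_\ell(a_0,a_1)=\sum_{j=1}^{\ell}X_j\,\Delta_{j-1}(a_0,a_1)+\sum_{j=\sigma}^{\ell}Z_j\,\Delta_{j-\sigma}(a_0,a_1).$$
The function $\Phi_\ell$ is additive over consecutive intervals and nondecreasing in $\ell$.

LEMMA 5. *Suppose that a call of level $\ell$ and rank $r$ has completed $n$ rounds, during which the anchor has moved from $a_0$ to $a_1$. Then*
$$2^rn\ \le\ (\ell+2)2^r+A_\ell+\Phi_\ell(a_0,a_1).$$
*Moreover, $A_J=O(J^22^J)$ and $\Phi_J(0,K-1)=O(KJ^4)$.*

PROOF. We use induction on $\ell$. In the base cases $n\le1$.

At most $\ell+1$ rounds fail, and SPLIT returns in at most one committed round. Every other committed round contains exactly $2^{r-\ell+1}$ rounds of rank $\ell-1$. Hence
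$$2^rn\le(\ell+2)2^r+2^{\ell-1}n',$$
where $n'$ counts the rounds of rank $\ell-1$ completed by the calls of SPLIT in the run leading to the current checkpoint.

By (I1), the anchor moves from $a_0$ to $a_1$ in that run. By Lemma 2, the run contains at most $1+\Delta_{\ell-1}$ attempts and, if $\ell\ge\sigma$, at most $1+\Delta_{\ell-\sigma}$ tests. Apply the induction hypothesis to each call in the run, including a last one that may be suspended. Apart from their $\Phi$-terms, the two level-$(\ell-1)$ calls of an attempt contribute at most $X_\ell$, and the call of a test contributes at most $Z_\ell$. The calls move the anchor over disjoint intervals, so their $\Phi$-terms sum to at most $\Phi_{\ell-1}(a_0,a_1)$. Therefore
$$2^{\ell-1}n'\le(1+\Delta_{\ell-1})X_\ell+(1+\Delta_{\ell-\sigma})Z_\ell+\Phi_{\ell-1}=A_\ell+\Phi_\ell ,$$
where the $Z$-term is absent for $\ell<\sigma$. This proves the inequality.

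Let $\alpha_\ell=\max_{i\le\ell}A_i/2^i$. For $\ell\le J$, the recurrence gives $\alpha_\ell\le(1+1/\lambda)\alpha_{\ell-1}+2(J+1)$. Since $\lambda\ge J$, we get $\alpha_J\le6J(J+1)$. It follows that $X_j=O(J^22^j)$ and $Z_j=O(J^22^j/\lambda+J2^j)=O(J2^j)$.

By (H3), $\Delta_{j-1}\le2K\lambda/2^j$ and $\Delta_{j-\sigma}\le K\lambda^2/2^j$. So each $j$ contributes $O(KJ^3)$ to $\Phi_J(0,K-1)$. □

```
PARTITION(W, N, K)
  (LB, UB, a, x) ← (0, ∞, 0, 0);
  repeat
    res ← PULL(J, J, K, 0, H_J(a)),
          answering a question v with yes iff a probe shows v infeasible;
    if res = (·, (k, z)) and k < K then (a, x) ← (k, z);
  until res = (·, NIL) or res = (·, (K, ·));
  return UB;
```
**Figure 4:** The main program, which owns the outermost registers.

THEOREM 6. *Given the prefix sums of arbitrary positive weights, and arbitrary positive speeds of $K\ge2$ processors in a fixed order, $B_{opt}$ and an optimal partition can be computed deterministically with $O(K\lg^5K)$ binary searches and arithmetic operations. The running time is $O(K\lg^5K\lg N)$.*

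PROOF. Each call in Fig. 4 is legal, because $K\le2^J$, $H_J(a)\le K-1$ and $F_B(H_J(a))\ge0$. Its destination is its own horizon, so the conclusion of (S2) is certain whenever it returns a pair. In particular, a cap in a column below $K$ is a valid anchor beyond $H_J(a)$.

Every iteration but the last thus changes $H_J$. By (H3), there are at most $\lambda+1$ iterations.

At termination, either $F_B(K)\ge0$ is certain or $F_B(K)=z$ is certain for some $z$. As $Y_K=\{-1,W_{tot}\}$, in both cases $F_B(K)$ is constant on $[LB,UB)$. The value $LB$ is infeasible, since it is $0$ or was answered *yes*. So the whole range is infeasible, and $UB\le B_{opt}$. Then $UB$ is finite, so it was answered *no* and is feasible. Hence $UB=B_{opt}$, and one more probe yields the separators.

By Lemma 5, the total number $n$ of rounds of these calls satisfies
$$2^Jn\le(\lambda+1)\big((J+2)2^J+A_J\big)+\Phi_J(0,K-1)=O(2^JJ^4).$$
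So $n=O(J^4)$. By Lemma 4, each round costs $O(JK)$ operations and at most two probes. The total is $O(KJ^5)$. □

## 5 Lower Bound for Deterministic CCP Algorithms

In this section the processors are identical, and an algorithm is charged only for the entries of $\mathcal W$ that it reads. We first analyze a game on a table of bits. We then hide each bit behind a binary search in $\mathcal W$.

### 5.1 A Table Game

Let $m=4^q$ with $q\ge1$, and let $L\ge8m^2$ be a power of two. A *table* assigns a bit $b(i,y)$ to every *stage* $1\le i\le L$ and *lane* $y\in\mathbb Z$. The walk from lane $t$ is
$$p_0=t,\qquad p_i=p_{i-1}-b(i,p_{i-1}).$$
The table *has value* $t\in\{1,\dots,m\}$ if this walk ends at $p_L=2-t$.

LEMMA 7. *An adversary can answer any $qL/8$ adaptive queries to cells of the table so that two tables with different values agree with all its answers.*

PROOF. We may assume that the queries are distinct. The adversary keeps bits $d_1,\dots,d_L$ with an even sum, initially all zero, and answers a query $(i,y)$ with the current $d_i$. These bits define a path
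$$t=1+\tfrac12\sum_id_i,\qquad p_i=t-\sum_{j\le i}d_j ,$$
which ends at $2-t$. Its *corridor of radius* $w$ consists of the cells $(i,y)$ with $|y-p_{i-1}|<w$.

There are $q$ phases of $L/8$ queries each, with $w=m,m/4,\dots,4$. At the start of a phase, the following invariant holds: the corridor contains at most $L/4$ answered cells, and each such cell $(i,y)$ was answered with the current $d_i$. Each phase sets at most $w$ bits to one. Hence $\sum_id_i\le4m/3\le L/8$ and $t\le m$ throughout.

At the end of a phase, the corridor contains at most $3L/8$ answered cells. Call stage $i$ *free* if $d_i=0$ and the corridor has no answered cell in that stage. At least $L/2$ stages are free. Divide the stages into groups of $2w$ consecutive ones, and choose a group containing at least $w$ free stages. The adversary has two options:

1. Leave all bits unchanged.
2. Set $d_i=1$ for $w$ free stages of the chosen group.

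The second option raises $t$ by $w/2$. It shifts the path by $+w/2$ before the group, by $-w/2$ after it, and by at most $w/2$ in absolute value inside it.

For both options, the new corridor of radius $w/4$ lies in the old corridor. Its answered cells agree with the new bits, because only free stages were changed. The two new corridors are disjoint outside the group, and share at most $2w\cdot w/2\le L/8$ cells inside it. Their numbers of answered cells therefore add up to at most $L/2$. The adversary chooses an option with at most $L/4$, which restores the invariant.

After the last phase, complete the table for each option by placing $d_i$ in all unanswered cells of stage $i$. The walk from $t$ then follows the path of that option, so the table has value $t$. The two options give different values. □

### 5.2 From Tables to Task Chains

Let $\mu=\lfloor N/K\rfloor$ and $M=2^{\lfloor(\lg\mu)/2\rfloor}$. Let $L$ be the largest power of two that is at most $K/3$. Let $m=4^q$ be the largest power of four with $3m\le M$ and $8m^2\le L$. When $\min\{K,\mu\}$ exceeds a suitable constant, we have $q\ge1$ and $q=\Omega(\lg\min\{K,\mu\})$. Put
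$$g=2(m+M)+1,\qquad B_0=(2m+1)g+\mu+1,\qquad \langle k,y,o\rangle=kB_0+(y-m)g+o .$$
Since $2m+1\le M$ and $g\le3M$, we have $B_0\le5\mu$.

The positive prefix sums are arranged in $K$ *zones*. Zone $k$ lies in the interval $((k-1)B_0+m+M,\ kB_0+m+M]$. It contains *main points* $\langle k,y,o\rangle$, with lanes $|y|\le m$ and offsets $|o|\le m+M$.

Each of the first $K-2(L+2m)$ zones has the single main point $\langle k,m,0\rangle$. The remaining zones form $L+2m$ consecutive pairs. In order, these pairs represent *gates* $1,\dots,m$, then the $L$ stages of a table, and then gates $1,\dots,m$ again. Their main points are as follows.

- The second zone of every pair has the points $\langle k,y,0\rangle$ for all lanes. Zone $K$ is an exception and has only those with $y\le2-m$.
- The first zone of gate $i$ has the points $\langle k,y,i\rangle$ for all lanes.
- The first zone of stage $i$ has $M$ points in each lane $y$. They depend on $b(i,y)$ and on a *hidden index* $j^*\in\{1,\dots,M\}$ belonging to that cell. Point $j$ has offset $j-m-M-1$ if $j<j^*$, and offset $m+j$ if $j>j^*$. Point $j^*$ has offset $0$ if $b(i,y)=0$, and offset $m+j^*$ otherwise.

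A zone has at most $(2m+1)M\le\mu$ main points. Its interval contains $\mu+1$ integers below all possible main points. We use these as fixed filler points, so that each zone has $\mu$ or $\mu+1$ points and the total is $N$.

The index in $\mathcal W$ of the $j$th point of a cell does not depend on the table or on the hidden indices. All weights are positive integers of size at most $2B_0\le10\mu$, and $W_{tot}=\langle K,2-m,0\rangle$.

LEMMA 8. *If the table has value $t$, then $B_{opt}=B_0+t$ for every choice of hidden indices.*

PROOF. Consider the greedy probe with $B=B_0+\tau$, where $0\le\tau\le m$. In each step it adds $B$ and rounds down to a prefix sum. It passes the initial zones in lane $m$. Suppose that it enters a pair of zones $k,k+1$ from $\langle k-1,y,0\rangle$, with $y>-m$.

At gate $i$, it lands on $\langle k,y,i\rangle$ if $\tau\ge i$, and on $\langle k,y-1,i\rangle$ otherwise. Since $i+\tau<g$, the next step ends at offset $0$ of the lane in which it landed. So $m$ consecutive gates lower the lane by $m-\tau$.

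At stage $i$ with $b(i,y)=0$, it lands on $\langle k,y,0\rangle$ and stays in lane $y$. If $b(i,y)=1$, lane $y$ has no point with offset in $[-m,m]$. The probe then lands between $\langle k,y-1,0\rangle$ and $\langle k,y,-m-1\rangle$, and its next step ends at $\langle k+1,y-1,0\rangle$. So the stages reproduce the walk in the table.

For $\tau=t$, the probe leaves the first gates in lane $t$, the table in lane $2-t$, and the last gates in lane $2-m$. It reaches $W_{tot}$, so $B_0+t$ is feasible.

For $\tau=t-1$, monotonicity shows that the probe leaves the table no further right than the probe for $\tau=t$. Even from there, the last gates lead only to lane $1-m$. So $B_0+t-1$ is infeasible. The lemma follows because $B_{opt}$ is an integer. □

THEOREM 9. *There are constants $c_1,c_2>0$ with the following property. If $\min\{K,N/K\}\ge c_1$, then every deterministic algorithm that computes $B_{opt}$, or an optimal partition, reads at least*
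$$c_2\,K\,\lg(N/K)\,\lg\min\{K,N/K\}$$
*prefix sums on some instance with identical processors and integer weights at most $10N/K$.*

PROOF. We answer reads adversarially, using the instances above. Only the points of table cells are undetermined. For each cell we keep an interval of possible hidden indices, initially $\{1,\dots,M\}$.

A read outside this interval has a forced answer. If a read falls inside an interval of size $s\ge2$, we exclude the index read and keep the larger side, which has size at least $\lfloor s/2\rfloor$. The answer is then forced as well. None of these answers depends on the bit of the cell. When the interval is a single index and that index is read, we obtain the bit from the adversary of Lemma 7.

Each query to the table is thus preceded by at least $\lg M$ reads in the same cell. An algorithm that makes at most $(qL/8)\lg M$ reads causes at most $qL/8$ table queries. By Lemmas 7 and 8, two instances with different optima then agree with everything it has read.

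The bound for computing $B_{opt}$ follows from $L>K/6$, $\lg M=\Omega(\lg(N/K))$ and the estimate for $q$. An optimal partition reveals $B_{opt}$ after $K$ further reads, and this term is absorbed when $c_1$ is large enough. □

COROLLARY 10. *Fix $\delta>0$, and let $K$ be sufficiently large with $N\ge K^{1+\delta}$.*

*(a) The deterministic time complexity of CCP from prefix sums is $\Omega(K\lg K\lg N)$ and $O(K\lg^5K\lg N)$.*

*(b) Fix also $\kappa>1+\delta$ and assume $N\le K^\kappa$. For identical processors and integer weights at most $N^\kappa$, the complexity is $\Theta(K\lg^2N)$, and bisection attains it.*

PROOF. Here $\lg(N/K)=\Omega(\lg N)$ and $\lg\min\{K,N/K\}=\Omega(\lg K)$. So (a) follows from Theorems 6 and 9. In (b), we have $\lg K=\Theta(\lg N)$, and the instances of Theorem 9 satisfy the weight restriction. Bisection over the integers in $[0,W_{tot}]$ makes $O(\lg N)$ probes, each taking $O(K\lg N)$ time. □

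## 6 Conclusion

Given prefix sums, an optimal chain partition can be found with $O(K\lg^5K)$ binary searches, whatever the weights, the speeds and the number of tasks. For $N\ge K^{1+\delta}$ and large $K$, deterministic algorithms cannot avoid a factor $\lg K$ over the cost of a single probe.

A gap of $\lg^4K$ remains for general weights, and the lower bound does not cover randomized algorithms. The results are asymptotic, and the algorithm has not been evaluated experimentally.
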